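# Sharp Thresholds for Causal Ordering from Noisy Interventions on Large Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for the false-negative rate (FNR) of interventional causal ordering on random graphs assume that we can tell, without error, which variables respond to an intervention. We ask how dense the graph must be for this assumption to become unnecessary. We take an Erdős–Rényi DAG with $d$ nodes and average degree $c$, intervene on each node with probability $p$, and let every test for a response err with constant probability. We determine the optimal FNR asymptotically for all $c$ up to polylogarithmic size. It is $1/2$ until $c=\log\log d$, and it equals $\frac{1-p}{2}(\log\log d/c)^2$ from $c=2\log\log d$ onward. A second threshold governs computation. Above $c=\frac12\log d$, a polynomial-time algorithm attains the optimal FNR, including its constant. Below it, polynomials of degree $o((\log d/\log\log d)^2)$ cannot orient an edge between two unperturbed variables.

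## 1 Introduction

Large perturbation screens intervene on thousands of variables but collect few samples per intervention. Their basic output is a table recording which variables appear to respond to which interventions. When the number of samples per intervention stays bounded, a constant fraction of this table can be wrong. In a sparse system, almost every reported response is then false.

Chevalley, Mehrjou and Schwab (2025) study the FNR of causal orders derived from such tables on large random graphs, and argue that high dimension makes discovery more reliable. Their analysis uses exact interventional distributions, and they list high noise among its limitations.

We ask whether the graph itself can compensate for noise. Effects propagate, so the ancestors of a variable reappear among the ancestors of all its descendants. The table is therefore redundant, and the redundancy grows exponentially with the average degree $c$.

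We obtain three results. First, this redundancy becomes usable exactly at $c=\log\log d$, and we compute the optimal error on both sides. In particular, at constant average degree any fixed amount of noise reduces every method to guessing. Second, the optimal error is attainable in polynomial time once $c$ exceeds $\frac12\log d$. Third, low-degree polynomials fail below that same constant.

**Table 1: Summary of results.** Here $L=\log\log d$, $\delta>0$ is fixed, and $g^*$ is defined in (1).

| Average degree | Optimal FNR | Computation |
|---|---|---|
| $c\le L$ | $1/2$ | guessing is optimal |
| $L\le c\le(\frac12-\delta)\log d$ | $g^*(c/L)$ | low-degree polynomials fail |
| $c\ge(\frac12+\delta)\log d$ | $\frac{1-p}{2}(L/c)^2$ | attained in time $O(d^5)$ |

## 2 Related work

Chevalley, Schwab and Mehrjou (2025) introduced $\epsilon$-interventional faithfulness and a score on causal orders. For the maximizer of that score, Chevalley, Mehrjou and Schwab (2025) state an expected FNR of $O(1/c)$ with exact data, together with deviation bounds. We use their graph model, intervention policy and metric, but none of their results. Our rate with noisy data is smaller than $1/c$ as soon as $c\gg L^2$. Katz et al. (2019) study interventional equivalence classes of random DAGs, also without noise.

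The usual remedy for noise is repetition. Bello and Honorio (2018) answer each path query reliably from $O(\log d)$ samples, and Panayiotou and Şimşek (2026) prove a similar guarantee for chain-reaction systems. In our setting no individual query is reliable.

Our ordering rule sorts by counts that are monotone along edges, as Reisach et al. (2026) do with observational data. The graph model is due to Barak and Erdős (1984), and the law of its ancestor counts to Simon, Crippa and Collenberg (1993). Our unrestricted estimator follows the testing approach of Birgé (2006).

The scale $\sqrt d$ at which counting starts to work is familiar from planted clique (Kučera, 1995). Our algorithm uses sets above that scale to recover sets of nearly logarithmic size. The low-degree bound follows Schramm and Wein (2022), with recursively defined coefficients as in Rush et al. (2023). Even, Giraud and Verzelen (2025) extended that framework to hidden permutations through cumulants of weakly dependent variables. We handle the permutation by a switching argument instead.

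## 3 Definitions and Notations

The DAG $\mathcal G=(V,E)$ has vertices $1,\dots,d$, called *ranks*. Each edge $i\to j$ with $i<j$ is present independently with probability $a=c/d$. Throughout, $1\le c\le(\log d)^{O(1)}$ and $L=\log\log d$, with natural logarithms. Each vertex belongs to the target set $\mathcal I$ independently with a fixed probability $p\in(0,1)$, and $q=1-p$.

The sets $\mathrm{An}[j]$ and $\mathrm{De}[j]$ contain $j$ and its ancestors or descendants, respectively. Put
$$A_j=|\mathrm{An}[j]|,\qquad \sigma(j)=\mathcal I\cap\mathrm{An}[j]\setminus\{j\},\qquad N_j=|\sigma(j)|,\qquad H=\{(k,j):k\in\sigma(j)\}.$$
Under $\epsilon$-interventional faithfulness, intervening on $k$ moves the marginal of another variable $X_j$ by more than $\epsilon$ exactly when $(k,j)\in H$. We observe one imperfect test of this event.

**Assumption 1 (Noisy tests).** Fix $0<\alpha<\beta<1$. Given $(\mathcal G,\mathcal I)$, the outcomes $Y_{kj}$, for $k\in\mathcal I$ and $j\in V$, are independent Bernoulli variables. Their mean is $\beta$ on $H$ and $\alpha$ elsewhere. The diagonal entries are uninformative padding.

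For example, let each variable be the Boolean OR of its parents, with roots equal to $0$. Record one sample of each intervention $do(X_k:=1)$ through a noisy binary channel. This model is $\epsilon$-interventionally faithful in total variation for $\epsilon<1$, and $Y$ carries all the information in the data.

An *estimator* knows the model parameters and sees $(\mathcal I,Y)$ after a uniformly random relabelling of $V$. It outputs an order $\pi$, whose FNR is
$$g=\frac{|\{(i,j)\in E:\pi(i)>\pi(j)\}|}{|E|}.$$
We standardize the tests as $W_{kj}=(Y_{kj}-\alpha)/(\beta-\alpha)$, and put $\mathrm{fit}(Z)=\sum_{e\in Z}(W_e-\frac12)$ for $Z\subseteq\mathcal I\times V$. We write w.h.p. for "with probability tending to one", and use $O_P,o_P$ for orders in probability.

## 4 Theoretical Results

Both of our estimators first compute sets $\hat\sigma(j)\subseteq\mathcal I$, of sizes $\hat N_j$, and then apply the same ordering rule. Put
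$$\rho=L^8\log d,\qquad\theta=c^{10}\log^2d,\qquad c'=\min(c,\log\theta),\qquad \hat M_k=|\{u:k\in\hat\sigma(u),\ \hat N_u\le\theta\}|.$$
Call $j$ *low* if $\hat N_j\le2\rho$. Call a low target $k$ *located* if $\hat M_k>\rho$. The rule lists five groups in turn:

1. located targets with $\hat M_k>e^{c'-L/2}$, by decreasing $\hat M_k$;
2. low non-targets, in random order;
3. the other located targets, by decreasing $\hat M_k$;
4. the other low targets, in random order;
5. all remaining vertices, by increasing $\hat N_j$.

Its error is described by the function
$$g^*(x)=\begin{cases}\dfrac12,&x\le1,\\[6pt]\dfrac{q+p^2(2-x)_+^2+pq\,(3-2x)_+^2}{2x^2},&x\ge1.\end{cases}\tag{1}$$

**Lemma 2 (From ancestor sets to an order).** Let $c\ge L$ and fix $\eta>0$. Put $\mathrm{err}_j=0$ if $\min(N_j,\hat N_j)\ge\sqrt d$ and $|\hat N_j-N_j|\le A_jd^{-\eta/2}$. Otherwise put $\mathrm{err}_j=|\hat\sigma(j)\triangle\sigma(j)|$. Suppose that w.h.p.
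$$\sum_j\min(\mathrm{err}_j,\theta)=O(cd\log d),\qquad\sum_{j:\,N_j,\hat N_j\le\theta}\mathrm{err}_j=O\Big(\frac{L^3\log d}{a}\Big).\tag{2}$$
Then the ordering rule has $g=(1+o(1))\,g^*(c/L)$ w.h.p.

### 4.1 Setting I: Unrestricted Computation

Say that rank $j$ has *position* $y=aj/L$, and let $x=c/L$. Until these counts approach $d$, a vertex at position $y$ has roughly $(\log d)^y$ ancestors and $(\log d)^{x-y}$ descendants. Recognizing a vertex takes about $\log d$ informative tests. This suggests that non-targets are hidden when $y<1$, and targets are hidden when $x-1<y<1$. The next theorem confirms that the hidden vertices account for the whole error.

**Theorem 3 (Optimal FNR).** Every estimator has $g\ge(1-o(1))\,g^*(c/L)$ w.h.p. Some estimator has $g=(1+o(1))\,g^*(c/L)$ w.h.p.

To interpret the formula for $x\ge1$, put $s=\min(x-1,1)$ and count edges in units of $L^2/a$. There are $x^2/2$ units in total, and the number lost is
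$$\Psi=\frac{q^2}{4}+\frac{p^2(1-s)^2}{4}+\frac{pq(1-s)^2}{2}+pq\int_0^s\min(y,1-y)\,dy.\tag{3}$$
The first two terms are half of the edges inside each hidden class. The third counts the edges between the two classes that point in the minority direction. The last is the cost of placing each recognizable target before or after the hidden non-targets. Evaluating the integral gives $2\Psi/x^2=g^*(x)$.

### 4.2 Setting II: Polynomial Time

Column sums of $W$ have noise of order $\sqrt d$, so they detect only large ancestor sets. However, a small ancestor set is typically the intersection of three large ones. We recover the large sets first and then intersect them.

Given $\delta>0$, put $\eta=\min(\delta/10,10^{-3})$ and $t(r)=d^{1/2+r\eta}$.

1. Compute $S_u=\sum_kW_{ku}$ and $Q_{vu}=\sum_kW_{kv}(1-W_{ku})$. Form the sets
$$T_{vk}=\{u\ne v:\ Q_{vu}\le t(1),\ S_u-W_{ku}\le t(7)\}.$$
2. For $v\ne j$, let $F_v^j=\{k\in\mathcal I:\sum_{u\in T_{vk}\setminus\{j\}}(W_{ku}-\frac12)>0\}$.
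3. If $S_j>t(1)$, let $\hat\sigma(j)$ be any set of $\min(\lfloor S_j\rfloor,|\mathcal I|)$ targets. Otherwise let $\hat\sigma(j)$ maximize $\mathrm{fit}(F\times\{j\})$ over all sets $F=F^j_{v_1}\cap F^j_{v_2}\cap F^j_{v_3}$.
4. Apply the ordering rule.

**Theorem 4 (Optimal error in polynomial time).** If $c\ge(\frac12+\delta)\log d$, this algorithm uses $O(d^5)$ operations, and w.h.p.
$$g=(1+o(1))\,\frac{1-p}{2}\Big(\frac{\log\log d}{c}\Big)^2.$$

For small $\delta$, just above the threshold, only an $O(\delta)$ fraction of the vertices have $\sqrt d$ ancestors. These few vertices suffice to order the rest of the graph optimally.

### 4.3 Setting III: Low-Degree Polynomials

Below $\frac12\log d$, no ancestor set is large enough to start the algorithm. The obstruction extends to all low-degree statistics.

**Theorem 5 (Low-degree lower bound).** Fix $\delta\in(0,\frac12)$ and two labels $u,v$. Let $c\le(\frac12-\delta)\log d$ and $D=o((\log d/\log\log d)^2)$. Let $P$ be a polynomial of degree at most $D$ in the entries of $Y$ other than $Y_{uv}$ and $Y_{vu}$, whose coefficients may depend on $\mathcal I$. Then
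$$\big|\mathbb E[P\mid u\to v]-\mathbb E[P\mid v\to u]\big|\le d^{-\delta/2+o(1)}\,(\mathbb EP^2)^{1/2}.$$

The two excluded entries do not exist when $u,v\notin\mathcal I$. An estimator that beats guessing by a constant on edges between non-targets makes the left side constant, for some $u,v$ and the bounded function $\mathbf 1\{u,v\notin\mathcal I\}\operatorname{sign}(\pi(v)-\pi(u))$. Theorem 5 is thus evidence that efficient methods have FNR at least $q^2/2-o(1)$ in this range, although the optimal FNR vanishes once $c\gg L$.

## 5 Limitations

Theorem 5 is unconditional for polynomials, but it does not prove hardness for all efficient algorithms. We assume independent tests with a common, known level and power. The upper bounds need effects to reach all descendants, so they do not cover the parents-only variant of faithfulness. The lower bounds concern methods that use the table $Y$, and in some causal models the raw samples contain more information. Finally, $\log\log d$ grows so slowly that (1) should not be read as a numerical prediction at practical sizes.

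## 6 Conclusion

A random causal graph can correct the errors in its own interventional tests. This becomes possible at average degree $\log\log d$, with the exact error (1). It becomes efficient at $\frac12\log d$, where our algorithm meets the low-degree barrier. Correlated tests and effects that weaken along paths are natural next cases.

## Appendix A: Estimates for Erdős–Rényi DAGs

We use the inequalities of Hoeffding and Azuma. We also use Harris's inequality: under a product measure, an increasing event and a decreasing event are negatively correlated. Write $\mathcal G[n]$ for the graph on the first $n$ ranks, and take $d$ large.

**Lemma 6.**

(a) $\mathbb P(A_n>k)\le\exp(-ke^{-an}/2)$. For $k\le d^{2/3}$, also $\mathbb P(A_n\le k)\le2ke^{-an}$. The same bounds hold for the ancestors of the last vertex, or the descendants of the first vertex, within any interval of $n$ ranks.

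(b) The expected number of directed paths from $i$ to $j$ is at most $ae^{a(j-i)}$. Moreover, $\mathbb EA_n\le e^{an}$.

(c) Let $k\le d^{2/3}$. The expected number of descendants $u\le n$ of $z$ with $A_u\le k$ is at most $2anke^{-az}$. The expected number of vertices $u>n$ with $A_u\le k$ is $O(ke^{-an}/a)$. The expected number of edges ending at such vertices is $O(k(1+an)e^{-an}/a)$.

(d) The expected number of vertices with $A_j=l$ is at most $1+\frac1{al}$. The expected number of edges $(i,j)$ with $A_i=k$ and $A_j=l$ is at most $a(1+\frac1{ak})(1+\frac1{al})$.

(e) If $an\ge1$, the squared degrees of $\mathcal G[n]$ sum to $O_P(a^2n^3)$. Hence any $r$ vertices touch $O_P(an\sqrt{rn})$ of its edges, uniformly over the choice of vertices.

*Proof.* Put $b=1-a$ and scan the ranks downward from $n$. If $k$ members of $\mathrm{An}[n]$ have been found, the next vertex joins with probability $1-b^k$. Induction gives the known formula
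$$\mathbb P(A_{h+k}=k)=w(h,k):=b^h\prod_{r=1}^{k-1}(1-b^{h+r}).$$
Thus $\mathbb P(A_n>k)=\prod_{r=1}^k(1-b^{n-r})$ for integers $k\le n$, and (a) follows because $a^2d\to0$.

The expectation in (b) is $a(1+a)^{j-i-1}$, and summing over $i$ bounds $\mathbb EA_n$. Part (c) follows from (a), (b) and Harris's inequality, since $\{A_u\le k\}$ is decreasing. Part (e) follows from Markov's inequality and Cauchy–Schwarz.

For (d), telescoping gives
$$\sum_{h<n}w(h,k)=\frac{1}{1-b^k}\prod_{r=0}^{k-1}(1-b^{n+r}).$$
Since $1/(1-b^k)\le1+1/(ak)$, this proves the vertex bound. Now condition on $\mathrm{An}[i]$, of size $k$, and on the edge $(i,j)$. The set $\mathrm{An}[j]\setminus\mathrm{An}[i]$ is the ancestor set of $j$ in the unexposed graph on the other $j-k$ ranks up to $j$. The expected number of edges in question is therefore
$$a\sum_jw(j-l,l-k)\sum_{i<j}w(i-k,k)=\frac{a}{1-b^k}\sum_jw(j-l,l)\le\frac{a}{(1-b^k)(1-b^l)}.\qquad\square$$

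We will assume the following two events. The first fails with probability $d^{-\omega(1)}$ by (a) and a Chernoff bound. The second holds w.h.p. by Hoeffding's inequality.

- **(R1)** Within any interval of $n$ ranks, each vertex of the interval has at most $e^{an}\log^2d$ ancestors and at most that many descendants. All degrees are $(\log d)^{O(1)}$.
- **(R2)** Every set $B$ of the form $\mathrm{An}[v]$ or $\mathrm{An}[v]\setminus\mathrm{An}[u]$ satisfies $\big||B\cap\mathcal I|-p|B|\big|\le\sqrt{2|B|\log d}$.

Note that $\log\theta=O(L)$. By (R2) and (d),
$$\{j:N_j\le\theta\}\text{ has }O_P(L/a)\text{ vertices and receives }O_P(L^2/a)\text{ edges.}\tag{4}$$

## Appendix B: Proofs

### Proof of Lemma 2

Fix a small $\delta>0$ and put $n_1=\lfloor(1-\delta)L/a\rfloor$.

**Step 1: Faulty vertices.** Call $v$ *faulty* if $\mathrm{err}_v>\sqrt\theta$, or if $A_v\le\theta/2$ and $\mathrm{err}_v>\rho$. By (2), there are $O(d/c^4)$ vertices of the first kind. By Lemma 6(e), they touch $O_P(1/a)$ edges, which we discard.

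By (2) again, there are $O(L^{-5}/a)$ other faulty vertices. Discard the edges $(i,j)$ that touch them and have $A_j\le\theta/2$. Parts (c) and (e) of Lemma 6, with $n=\min(d,3a^{-1}\log\theta)$, show that these number $O_P(1/a)$.

**Step 2: Edges outside $\mathcal G[n_1]$.** Take a remaining edge $(i,j)$ with $A_i=k$ and $A_j=l>\rho$. By (R2), both endpoints $v$ satisfy
$$|\hat N_v-pA_v|\le R_l:=3\sqrt{\rho l}+ld^{-\eta/2}.$$
The edge is correctly oriented if $\hat N_j>\max(\hat N_i,2\rho)$. An error therefore forces $l-k\le2R_l/p$.

Choose a constant $K$ such that this condition implies $k\ge l/2$ whenever $l>K\rho$. By Lemma 6(d), the range $\rho<l\le K\rho$ contains $O(L/a)$ edges in expectation. The range $l>K\rho$ contributes at most a constant times
$$\sum_{\rho<l\le d}R_l\Big(a+\frac1{al^2}\Big)=O(1/a).$$
By Lemma 6(c), only $o_P(1/a)$ edges have $A_j\le\rho$ and $j>(1+\delta)L/a$. Only $O(\delta L^2/a)$ edges have $n_1<j\le(1+\delta)L/a$. So w.h.p. there are $O(\delta L^2/a)$ errors outside $\mathcal G[n_1]$.

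**Step 3: Classifying the first $n_1$ ranks.** Here "most" means all but $o_P(L/a)$. By Lemma 6(b) and Step 1, most of these vertices have $A_v\le\rho$ and are not faulty, so they are low.

Let $M_k^-$ and $M_k^+$ count the descendants $u$ of $k$ with $N_u\le\theta/2$ and $N_u\le2\theta$, respectively. A vertex $u$ is counted in $\hat M_k$ but not in $M_k^+$ for at most $\min(\mathrm{err}_u,\theta)$ targets $k$. The same bound holds for being counted in $M_k^-$ but not in $\hat M_k$. By (2), most targets therefore satisfy
$$M_k^--c^2\log d\le\hat M_k\le M_k^++c^2\log d.\tag{5}$$

We claim that $M_k^\pm=e^{c'-ak+o(L)}$ for most $k\le n_1$.

For the upper bound, $N_u\le2\theta$ implies $A_u\le4\theta/p$. By Lemma 6(c), such vertices beyond rank $3a^{-1}\log\theta$ have $o_P(1/a)$ ancestors in total. By (b) and (c), the earlier ones contribute $O(Le^{c'-ak})$ to $M_k^+$ in expectation.

For the lower bound, Lemma 6(a) shows that $k$ has at least $e^{c'-ak-2\sqrt L}$ descendants of rank at most $(c'-\sqrt L)/a$, with probability $1-o(1)$. A vertex in that range has $A_u>\theta/2$ with probability at most $\exp(-e^{\sqrt L}/4)$. By (R1), these exceptional vertices have $o_P(1/a)$ ancestors in total. This proves the claim.

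If $c\le L^3$, the additive term in (5) is $o(\rho)$. If $c>L^3$, then $c'=\log\theta$, and most $k\le n_1$ have $M_k^-\ge\theta/\log d\gg c^2\log d+\rho$. Recall that $s=\min(c/L-1,1)$. In both cases, most targets at positions $y<s$ are located and have $\log\hat M_k=c'-yL+o(L)$. Most targets at positions $y>s$ are not located.

**Step 4: Counting.** Consider the ideal order of the first $n_1$ ranks:

1. targets with $y<\min(s,\frac12)$, by rank;
2. non-targets, in random order;
3. targets with $\frac12\le y<s$, by rank;
4. the other targets, in random order.

Use the same random keys as in the ordering rule. By Step 3 and Lemma 6(e), the two orders disagree on $o_P(L^2/a)$ edges of $\mathcal G[n_1]$.

The ideal order is independent of $\mathcal G$. It has $(\Psi+O(\delta))(L/a)^2$ inversions w.h.p., the four types of inversion giving the four terms of (3). Each inversion is an edge independently with probability $a$. Finally, $|E|=(1+o_P(1))c^2/(2a)$ and $\Psi\ge q/4$. Letting $\delta\to0$ completes the proof. $\square$

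### Proof of Theorem 3: upper bound

For $c\le L$, use a random order. For $c>L$, we verify (2).

For $U\subseteq V$ and a DAG $G$, let $H_U(G)$ be the set of pairs $(k,j)\in\mathcal I\times U$ such that $k$ is a proper ancestor of $j$ in $G$. Fix $Z\subseteq\mathcal I\times U$ and let $Z_0=H_U(\mathcal G)$. Then $\mathrm{fit}(Z)-\mathrm{fit}(Z_0)$ is a sum of $|Z\triangle Z_0|$ independent bounded terms of mean $-\frac12$. Hoeffding's inequality gives a constant $C_0$ such that, for all $z>0$,
$$\mathbb P\Big(\mathrm{fit}(Z)-\mathrm{fit}(Z_0)>-\tfrac14|Z\triangle Z_0|+C_0z\Big)\le e^{-z}.\tag{6}$$

Call a DAG $G$ *admissible* if:

1. it has at most $cd$ edges;
2. at most $L^3/a$ of them end at vertices with at most $\theta$ proper ancestors in $\mathcal I$;
3. for every nonempty $U$ and every DAG $G'$,
$$\mathrm{fit}(H_U(G'))-\mathrm{fit}(H_U(G))\le-\tfrac14|H_U(G')\triangle H_U(G)|+4C_0(|U|+|E(G')|)\log d.$$

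Admissibility can be decided from the data. There are at most $d^{r+2r'}$ choices with $|U|=r$ and $|E(G')|=r'$. So (4), (6) and a union bound show that $\mathcal G$ is admissible w.h.p. Choose any admissible $\hat{\mathcal G}$ and read the sets $\hat\sigma(j)$ from it.

Given $U$, delete from each of $\mathcal G$ and $\hat{\mathcal G}$ the edges that lie on no path into $U$. This leaves $H_U$ unchanged. Let $m_1,m_2$ be the numbers of remaining edges. Apply condition 3 to each graph against the pruned version of the other, and add the two inequalities. The fits cancel, leaving
$$|H_U(\mathcal G)\triangle H_U(\hat{\mathcal G})|=O\big((|U|+m_1+m_2)\log d\big).$$
Taking $U=V$ gives the first bound in (2). Now take $U=\{j:N_j,\hat N_j\le\theta\}$. Counts of target ancestors do not decrease along paths, so condition 2 gives $m_1,m_2\le L^3/a$. With (4), this gives the second bound. $\square$

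### Proof of Theorem 3: lower bound

Let $e(S,S')$ be the number of edges from $S$ to $S'$. The next lemma says that vertices involved in few true responses cannot be ordered better than by guessing.

**Lemma 7 (Hidden classes).** Fix a constant $K$, a DAG and a target set. Let $Z$ be a set of $n\ge\sqrt d$ vertices spanning $M\ge1$ edges, whose squared degrees within $Z$ sum to at most $KM^2/n$. Partition $Z$ into singletons and at most two *hidden* classes. Suppose that:

- each hidden class has at least $n/K$ vertices and consists only of targets or only of non-targets;
- each hidden vertex lies in at most $m=o(\log d)$ pairs of $H$;
- each vertex of $V$ forms a pair of $H$ with at most $\log^4d$ hidden vertices.

Then any estimator w.h.p. misorients at least $\Gamma-o(M)$ edges, where
$$\Gamma=\tfrac12\sum_{S,S'}\min\big(e(S,S'),e(S',S)\big).$$
The sum is over ordered pairs of classes, including $S=S'$.

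*Proof.* Fix the estimator's random bits. Reveal the labels of all non-hidden vertices, and the label set of each hidden class. What remains unknown is a uniform permutation $\tau$ preserving each hidden class.

**Step 1: A fixed order.** Fix an integer $B\ge2$. Cut an order of $Z$ into $B$ consecutive blocks of size at most $\lceil n/B\rceil$, and let $\chi:Z\to[B]$ record the blocks. Call an edge $(i,j)$ *backward* if $\chi(\tau i)>\chi(\tau j)$. Backward edges are misoriented.

Fix $\chi$. If $S$ or $S'$ is hidden, the backward probabilities for the directions $S\to S'$ and $S'\to S$ sum to at least $1-2K/B$. The expected number of backward edges is thus at least $\Gamma-2KM/B$.

Expose $\tau$ in decreasing order of degree. Exchanging the images of $v$ and a later vertex changes the count by at most $2\deg(v)$. Let $\mathcal A_\chi$ be the set of $\tau$ with fewer than $\Gamma-(2K+1)M/B$ backward edges. Azuma's inequality gives
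$$\mathbb P(\mathcal A_\chi)\le e^{-\gamma n},\qquad\gamma=1/(8KB^2).$$

**Step 2: Overlaps.** Let $H_0$ consist of the pairs of $H$ that meet a hidden vertex. We claim that, for every constant $\lambda\ge1$,
$$\mathbb E\,\lambda^{|\tau H_0\cap H_0|}\le\exp(d^{o(1)}).\tag{7}$$
Expose $\tau$ one hidden vertex at a time, and charge each pair to its last exposed endpoint. Each step adds at most $m$ to the overlap. It adds nothing unless the new image is one of at most $m\log^4d$ values. If $k$ values remain available, the step multiplies the expectation by at most $1+\lambda^mm\log^4d/k$. Since $\lambda^m=d^{o(1)}$, taking the product proves (7).

**Step 3: An order chosen from the data.** Let $\mathbb Q$ be the law under which all tests involving a hidden vertex have mean $\alpha$, while the other tests keep their law. The likelihood ratio $\mathcal L_\tau$ is a product over $\tau H_0$ of factors that are independent under $\mathbb Q$. Each has mean one and is at most $\kappa=\beta/\alpha$. Hence
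$$\mathbb E_{\mathbb Q}\prod_{i=1}^r\mathcal L_{\tau_i}\le\kappa^{\sum_{i<j}|\tau_iH_0\cap\tau_jH_0|}.$$
Put $\mathcal L_\chi=\mathbb E_\tau[\mathcal L_\tau\mathbf 1_{\mathcal A_\chi}]$ and expand its $r$th power using independent $\tau_1,\dots,\tau_r$. Use Cauchy–Schwarz to separate the indicators, and Hölder's inequality to separate the pairs $i<j$. Then (7), with $\lambda=\kappa^{r^2}$, gives
$$\mathbb E_{\mathbb Q}\mathcal L_\chi^r\le\exp(-\gamma nr/2+d^{o(1)}).$$
For the blocks $\chi(Y)$ of the estimator's order, it follows that
$$\mathbb P(\tau\in\mathcal A_{\chi(Y)})\le\mathbb E_{\mathbb Q}\max_\chi\mathcal L_\chi\le\Big(B^n\exp(-\gamma nr/2+d^{o(1)})\Big)^{1/r}.$$
This tends to zero for a fixed integer $r>4\gamma^{-1}\log B$. Since $B$ was arbitrary, the lemma follows. $\square$

To apply the lemma, fix $\delta>0$ and let $n_1=\lfloor(1-\delta)L/a\rfloor$. Let $Z$ be the first $n=\min(d,n_1)$ ranks. One hidden class consists of the non-targets in $Z$. The other consists of the targets in $Z$ of rank above $d-n_1$. We omit the second class if its rank interval is shorter than $\delta n$.

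By Lemma 6(b), each of these vertices lies in at most $2(\log d)^{1-\delta}$ pairs of $H$ in expectation. Turn those lying in more than $m=(\log d)^{1-\delta/2}$ pairs into singletons. They number $o_P(n)$ and touch $o_P(M)$ edges within $Z$. The third hypothesis of Lemma 7 follows from (R1), applied to the first and the last $n_1$ ranks. By Lemma 6(e), the degree hypothesis holds with probability arbitrarily close to one when $K$ is large.

It remains to evaluate $\Gamma$, using the law of large numbers for the binomial edge counts. If $c\le L$, all but an $O(\delta)$ fraction of the vertices are hidden, and
$$\Gamma/|E|\ge\tfrac12(q^2+p^2)+pq-O(\delta)=\tfrac12-O(\delta).$$
If $c>L$, a singleton target at position $y$ has about $qLy$ parents and $qL(1-\delta-y)$ children among the hidden non-targets. This gives the integral in (3), and the two hidden classes give the other three terms. So $\Gamma\ge(\Psi-O(\delta))L^2/a$ w.h.p. Letting $\delta\to0$ proves the theorem. $\square$

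### Proof of Theorem 4

Put $n(r)=\lfloor a^{-1}\log t(r)\rfloor$. The hypothesis gives $n(6)\le d$, and larger rank ranges are truncated at $d$. Call $u$ *light* if $A_u\le t(8)$. The *band* is the rank interval $(n(-17),n(80)]$, and the *window* is $(n(4),n(5)]$.

**Step 1: Connections within the band are rare.** Suppose two fixed distinct vertices are joined inside the band by a walk consisting of at most four directed paths, each traversed forward or backward. Erasing loops gives a self-avoiding walk of the same form. Summing over its turning points and using the path count of Lemma 6(b) bounds the probability by
$$\sum_{r=1}^4d^{r-1}\big(2ad^{97\eta}\big)^r=d^{-1+388\eta+o(1)}.\tag{8}$$

**Step 2: Good vertices.** Call $v$ in the window *good* if the following hold.

- **(G1)** It has at least $\log^2d$ descendants of rank at most $n(6)$.
- **(G2)** No band vertex in $\mathrm{An}[v]$ has a light descendant of rank above $n(80)$.
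- **(G3)** It has parents $w_1,w_2\in(n(3),n(4)]$ with $A_{w_1},A_{w_2}\ge t(2)$. Moreover, there is no $u\le n(80)$ outside $\mathrm{De}[v]$ such that $\mathrm{An}[u]$ meets both $\mathrm{An}[w_1]$ and $\mathrm{An}[w_2]$ within the band.

We show that the expected number of window vertices that are not good is at most $d^{1-\eta+o(1)}$.

Property (G1) fails with probability at most $d^{-\eta+o(1)}$ by Lemma 6(a).

For (G3), the number of parents in $(n(3),n(4)]$ is binomial with mean $\eta\log d+o(1)$. It is less than two with probability $d^{-\eta+o(1)}$. The first two such parents are chosen independently of $\mathcal G-v$. Lemma 6(a) handles their ancestor counts. A forbidden vertex $u$ would join them in $\mathcal G-v$ by a walk of the kind bounded in (8).

For (G2), fix $z\in(n(-17),n(5)]$. Let $B_z$ be the set of light members of $\mathrm{De}[z]$ of rank at most $n(80)$. Lemma 6(c) gives $\mathbb E|B_z|\le d^{25\eta+o(1)}$, so $|B_z|>d^{48\eta}$ with probability at most $d^{-23\eta+o(1)}$.

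Ancestors of light vertices are light. The first light descendant $u>n(80)$ of $z$ therefore has a parent in $B_z$. Condition on $\mathcal G[u-1]$ and apply Harris's inequality to the edges entering $u$. The probability that such a $u$ exists while $|B_z|\le d^{48\eta}$ is at most
$$d^{48\eta}\sum_{u>n(80)}a\,\mathbb P(u\text{ is light})\le d^{-24\eta+o(1)}.$$
By (R1), each $z$ has at most $d^{22\eta+o(1)}$ descendants in the window. Summing over $z$ gives the required bound for (G2).

**Step 3: The descendants of a good vertex are recognizable.** Given $\mathrm{An}[w]$ and $\mathrm{An}[u]\setminus\mathrm{An}[w]$, the edges from the first set to the second are unexposed. By a Chernoff bound, w.h.p. there are at most $6at(8)^2=6cd^{16\eta}$ such edges for all light $w,u$.

Let $v$ be good and let $u\notin\mathrm{De}[v]$ be light. By (G2) and (G3), for one $w\in\{w_1,w_2\}$ the set $\mathrm{An}[u]\cap\mathrm{An}[w]$ lies below the band. This $w$ is light by (R1). The intersection is either $\mathrm{An}[u]$ itself, or the union of $\mathrm{An}[z]$ over the tails $z$ of the edges just counted. By (R1), its size is at most
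$$6cd^{16\eta}\,t(-17)\log^2d\le\sqrt d.$$
Since $A_w\ge t(2)$, (R2) gives $|\sigma(v)\setminus\sigma(u)|\ge p\,t(2)/3$. For descendants $u$ of $v$, this set is empty.

**Step 4: Denoising.** By Hoeffding's inequality, w.h.p. all $S_u$, and all $Q_{vu}$ with $u\ne v$, are within $O(\sqrt{d\log d})$ of their means. These means are $N_u$ and $|\sigma(v)\setminus\sigma(u)|$. Every $u$ with $S_u-W_{ku}\le t(7)$ is then light. By Step 3, for good $v$ the set $T_{vk}$ equals
$$T^*_{vk}=\{u\in\mathrm{De}[v]\setminus\{v\}:S_u-W_{ku}\le t(7)\}.$$
This set has at least $\log^2d$ members by (G1) and (R1). All have rank at most $n(80)$ by (G2).

Given $(\mathcal G,\mathcal I)$, the set $T^*_{vk}$ is independent of row $k$ of $W$. By Hoeffding's inequality, w.h.p. each such row average is within $1/4$ of its mean. Thus, for all good $v$ and all $j<v$,
$$\sigma(v)\subseteq F_v^j\subseteq\mathcal K(v):=\bigcup_{u\in\mathrm{De}[v],\ u\le n(80)}\mathrm{An}[u].\tag{9}$$

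**Step 5: Triple intersections.** Fix $j\le n(2)$. With probability $1-d^{-\eta+o(1)}$, it has at least three children in the window. Let $v_1,v_2,v_3$ be the first three. By Step 2 and the degree bound in (R1), the expected number of $j$ with a window child that is not good is at most $d^{1-\eta+o(1)}$.

A vertex of $\bigcap_i\mathcal K(v_i)$ outside $\mathrm{An}[j]$ reaches all three sets $D_i=\mathrm{De}[v_i]\cap[n(80)]$ in $\mathcal G-j$. That graph is independent of the choice of the $v_i$. Expose the $D_i$ through their outgoing edges. By (R1) and (8), they are disjoint and have size at most $d^{76\eta+o(1)}$, except with probability $O(d^{-1/2})$.

A vertex reaching all three then yields a directed tree with one leaf in each $D_i$ and all other vertices outside them. Its edges are unexposed. Rooted at its first branching, the tree has one or two branch vertices. Summing over these vertices and the leaves, the expected number of such trees is at most
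$$d^{228\eta+o(1)}\,(da^3+3d^2a^4)\,t(80)^3=d^{-1/2+468\eta+o(1)}\le d^{-\eta}.$$
Combining this with (9), w.h.p. all but $d^{1-\eta/2}$ vertices $j\le n(2)$ satisfy
$$\sigma(j)\subseteq F^j_{v_1}\cap F^j_{v_2}\cap F^j_{v_3}\subseteq\sigma(j)\cup\{j\}.\tag{10}$$

**Step 6: Conclusion.** Given $(\mathcal G,\mathcal I)$, the at most $d^3$ candidates for $\hat\sigma(j)$ are independent of column $j$. Apply (6) to each with $z=5\log d$. W.h.p., every $j$ satisfying (10) and $S_j\le t(1)$ has $\mathrm{err}_j=O(\log d)$.

Vertices with $S_j>t(1)$ have $\mathrm{err}_j=0$, by the concentration of $S_j$. Vertices with $S_j\le t(1)$ have $A_j\le4t(1)/p$. By Lemma 6(a), w.h.p. at most $d^{1-\eta/2}$ of them have rank above $n(2)$.

So $\mathrm{err}_j=O(\log d)$ for all but $2d^{1-\eta/2}$ vertices. Together with (4), this proves (2), and Lemma 2 gives the stated FNR. The running time is dominated by evaluating $d^3$ candidates, at cost $O(d)$ each, for each of the $d$ vertices. $\square$

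### Proof of Theorem 5

Condition on the graph on ranks, on the set of target labels, and on the diagonal padding. Assume for now that $|E|\le cd$ and that each vertex has at most $\Delta=2d^{1/2-\delta/2}$ ancestors and descendants in total.

Let $\tau$ be the uniform bijection from labels to ranks. For a pair $e=(i,j)$ of distinct labels, let $R_e$ indicate a directed path from $\tau(i)$ to $\tau(j)$. For a set $S$ of pairs, let $V(S)$ be its set of labels and let $R^S=\prod_{e\in S}R_e$.

For a partial injection $\varphi$ from labels to ranks, write $\mathbb E_\varphi$ for expectation given that $\tau$ extends $\varphi$. Define numbers $r_\varphi(S)$ recursively by
$$\mathbb E_\varphi R^S=\sum_{T\subseteq S}r_\varphi(T)\,\mathbb ER^{S\setminus T}.\tag{11}$$
In particular, $r_\varphi(\emptyset)=1$. Put $\ell=2D+2$ and $\xi=2\ell(\Delta+1)/(d-\ell)$.

**Step 1: Switching.** Let $\Phi$ be the domain of $\varphi$. We claim that, whenever $|\Phi\cup V(S)|\le\ell$,
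$$|r_\varphi(S)|\le|S|^{|S|}\,\xi^{|V(S)\setminus\Phi|}.\tag{12}$$

Let $J=\tau(\Phi)\cup\varphi(\Phi)$. As a function of $\tau|_\Phi$, choose a permutation $\omega$ of the ranks that sends $\tau(i)$ to $\varphi(i)$ for $i\in\Phi$ and fixes every rank outside $J$. Then $\omega\tau$ is uniform among the extensions of $\varphi$. Let $R'$ be its path indicators, and put $Z_T=\prod_{e\in T}(R'_e-R_e)$.

The variable $Z_T\in\{0,\pm1\}$ is a function of $\psi_T=\tau|_{\Phi\cup V(T)}$. If $Z_T\neq0$, then every label in $V(T)\setminus\Phi$ is mapped into $J$ or to an ancestor or descendant of a member of $J$. Given $\tau|_\Phi$, there are at most $2\ell(\Delta+1)$ such ranks. Hence
$$\mathbb P(Z_T\ne0)\le\xi^{|V(T)\setminus\Phi|}.$$

Expand $R'^S=\sum_{T\subseteq S}Z_TR^{S\setminus T}$. For each nonempty $T$, condition on $\psi_T$ and apply (11) to $\psi_T$. Since (11) determines its coefficients uniquely, for $S\ne\emptyset$ we obtain
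$$r_\varphi(S)=\sum_{\emptyset\ne T\subseteq S}\mathbb E\big[Z_T\,r_{\psi_T}(S\setminus T)\big].$$
Iterate this identity. Each label in $V(S)\setminus\Phi$ contributes one factor $\xi$ when it first appears. The terms are indexed by the ordered partitions of $S$, of which there are at most $|S|^{|S|}$. This proves (12).

**Step 2: Polynomials.** We may take $P$ multilinear. Put $F(R)=\mathbb E[P\mid\tau]=P(\alpha+(\beta-\alpha)R)$. By (11) and linearity,
$$\mathbb E_\varphi F=\sum_Sr_\varphi(S)\,\mathbb E\,\partial_SF.$$
Given $\tau$, expand $P$ in the independent centred tests. Their variances are bounded below, so orthogonality and Jensen's inequality give
$$\mathbb EP^2\ge\sum_S\lambda^{-|S|}(\mathbb E\,\partial_SF)^2$$
for a constant $\lambda=\lambda(\alpha,\beta)\ge1$.

Take $\Phi=\{u,v\}$. Since $P$ omits $Y_{uv}$ and $Y_{vu}$, every nonempty $S$ with $\partial_SF\not\equiv0$ has $k\ge1$ labels outside $\Phi$. Its size is at most $\min(D,(k+2)^2)\le3k\sqrt D$. There are at most $d^k\ell^{2n}$ such sets of size $n$. By Cauchy–Schwarz and (12),
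$$(\mathbb E_\varphi F-\mathbb EF)^2\le\mathbb EP^2\sum_{k\ge1}(d\xi^2)^k\sum_{n\le3k\sqrt D}(\lambda\ell^4)^n\le2\,\mathbb EP^2\sum_{k\ge1}\Big(d\xi^2(\lambda\ell^4)^{3\sqrt D}\Big)^k.$$
Here $d\xi^2=d^{-\delta+o(1)}$ and $(\lambda\ell^4)^{3\sqrt D}=d^{o(1)}$. The right side is therefore at most $d^{-\delta+o(1)}\,\mathbb EP^2$, uniformly in $\varphi$.

**Step 3: Averaging.** Let $\varphi_{ij}$ map $(u,v)$ to $(i,j)$. Under our conditioning,
$$\mathbb E\big[P(\mathbf 1_{u\to v}-\mathbf 1_{v\to u})\big]=\frac1{d(d-1)}\sum_{(i,j)\in E}\big(\mathbb E_{\varphi_{ij}}F-\mathbb E_{\varphi_{ji}}F\big).$$
By Step 2, its absolute value is at most $a\,d^{-\delta/2+o(1)}(\mathbb EP^2)^{1/2}$. Remove the conditioning using Jensen's inequality.

By Lemma 6(a) and a Chernoff bound, the graphs excluded at the start have probability $\exp(-d^{\Omega(1)})$. Their contribution is negligible by Cauchy–Schwarz. Dividing by $\mathbb P(u\to v)=\mathbb P(v\to u)=a/2$ completes the proof. $\square$
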